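# Mobile Data Contract Design with Multi-Dimensional Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile data service provider (SP) can sell time flexibility through plans with different billing periods. Wei, Yu, Lok and Gao designed such contracts for consumers who differ only in the volatility of their demand, and left the joint design of period and data cap open. We study consumers with several private parameters. The SP selects and prices at most $K$ plans from a finite catalog with arbitrary costs, for an arbitrary finite distribution of types. When the plans share one cap, we give a fully polynomial-time approximation scheme (FPTAS), although the mean, the volatility and the unit value of each consumer's Gaussian demand are all private. Exact optimization is NP-hard. When the plans differ in both cap and period, two private parameters already rule out an FPTAS unless P = NP. We then locate the boundary of approximability for valuations that are linear in the type. With two private parameters there is no FPTAS unless P = NP, but a $1-\varepsilon$ fraction of the optimal profit can be obtained in quasi-polynomial time. With three private parameters and type-dependent reservation utilities, the problem is APX-hard.

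## 1 Introduction

### 1.1 Background and Motivation

A longer billing period lets a consumer offset heavy months against light ones. Wei, Yu, Lok and Gao [1] turned this observation into a screening problem in which the SP offers a set of period-price combinations. Their consumers have Gaussian demand with a common mean and a common value per unit of data. Only the volatility is private. A more volatile consumer then gains more from every extension of the period, so incentive compatibility (IC) reduces to constraints between neighboring types.

An SP does not observe the other two parameters either. Once the mean is private, one consumer may gain more from the second month of flexibility while another gains more from the twelfth. The types have no natural order, and a consumer's best alternative may be far from the plan intended for him. The final section of [1] proposes a further dimension, namely contracts that vary the cap together with the period.

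These are multi-dimensional screening problems without convexity, since the SP offers a limited number of deterministic plans at arbitrary costs. In this paper, we ask when their global optimum can be computed or approached.

### 1.2 Key Results and Contributions

The main contributions are as follows. Unless stated otherwise, the types and the catalog are finite, and the costs, the type distribution and the limit $K$ are arbitrary parts of the input.

1. *Period contracts.* If all plans have the same cap, the best contract from any finite list of priced plans can be found in polynomial time, and there is an FPTAS for unrestricted prices (Theorem 2). The mean, volatility, unit value and reservation utility may all be private. The result holds for any ordered catalog in which the marginal valuations of two types cross at most once. Exact optimization over prices is NP-hard (Proposition 2).
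2. *Cap-period contracts.* If the SP also chooses the caps, it is NP-hard to approach the optimum within an inverse-polynomial relative error, even when only the mean and volatility are private. The same is true for valuations linear in a two-dimensional type (Theorem 3).
3. *Two-dimensional screening.* For valuations linear in a two-dimensional type, there is a quasi-polynomial-time approximation scheme (Theorem 4).
4. *Dimension threshold.* For valuations linear in a three-dimensional type, with type-dependent reservation utilities, the problem is APX-hard (Proposition 4). Thus Theorem 4 does not extend to three dimensions unless NP has quasi-polynomial-time algorithms.

Theorem 4 does not cover the Gaussian cap-period model, whose valuations are nonlinear. For that model our positive result is an additive approximation on bounded parameter ranges (Proposition 3).

### 1.3 Related Literature on Contract Design

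Wang, Gao and Huang [2] designed multi-cap contracts with rollover for two-dimensional types that can be sorted by willingness to pay. For general multi-dimensional screening, Rochet and Choné [3] and Figalli, Kim and McCann [4] treat settings in which the problem is a convex program. For one-dimensional products, the demand-profile method [5] prices each upgrade separately. Abdul Halim and Pass [6] and Chade et al. [7] give conditions under which the problem decouples in this way. Theorem 2 needs no condition on the type distribution or the costs. Violations of single crossing with one-dimensional types are studied in [8], [9].

In algorithmic terms, our problem is unit-demand pricing with correlated values, which is hard to approximate in general [10], [11]. Chawla et al. [12] give a polynomial-time approximation scheme for totally ordered items without production costs. Chalermsook et al. [13] study low-dimensional pricing under a different rule, in which a consumer buys the cheapest item that meets his requirements. Constantinescu and Wattenhofer [14] use dynamic programming to choose committees for two-crossing voters. There the voters are ordered, and the objective agrees with their preferences.

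Several of our tools come from elsewhere. The discount in Lemma 1 is the standard device of [15]. Lemma 3 is a form of a known fact on ABAB-free hypergraphs [16], [17], and the order in Lemma 4 follows [18]. The recursion in Theorem 4 adapts the separator method of [19], [20]. The additional difficulty here is that adding a plan can reduce profit, so separate parts of a contract must be prevented from taking each other's customers.

Section 2 presents the model. Section 3 treats period contracts, and Section 4 treats two-dimensional contracts. Section 5 concludes. The remaining proofs are in the appendices.

## 2 System Model

### 2.1 Service Provider Modeling

The SP has a catalog of $m$ plans. Plan $j$ has a period $t_j\ge1$, a cap $q_j$ per unit period and a cost $C_j\ge0$ per unit period. An *item* is a plan together with a price $\pi$, and its *margin* is $r=\pi-C_j$. A *contract* is a set of at most $K$ items.

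### 2.2 Consumer Modeling

There are $n$ types. Type $x$ has mass $N_x>0$, valuation $V(x,j)$ and reservation utility $o_x$. We write $N=\sum_xN_x$ and $N_{\min}=\min_xN_x$. The *surplus* is
$$w(x,j)=V(x,j)-C_j-o_x .$$

In the *Gaussian model* of [1], a type is a triple $(\alpha,\mu,\sigma)$ of positive numbers: the unit value, the mean demand and the volatility. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then
$$V=\alpha\Big(\mu-\frac{\sigma}{\sqrt t}\big[\phi(z)-z(1-\Phi(z))\big]\Big),\qquad z=\frac{\sqrt t\,(q-\mu)}{\sigma}.$$
Differentiation gives
$$V_t=\frac{\alpha\sigma\phi(z)}{2t^{3/2}},\qquad V_\mu=\alpha\Phi(z),\qquad V_\sigma=-\frac{\alpha\phi(z)}{\sqrt t}.\tag{1}$$

**Definition 1.** The valuations have *once-crossing marginals* if the plans can be numbered so that, for any two types $x,y$, the sequence $j\mapsto V(x,j)-V(y,j)$ is nondecreasing and then nonincreasing, or the reverse.

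**Proposition 1.** *In the Gaussian model with a common cap, the valuations have once-crossing marginals.*

*Proof.* Number the plans by period. By (1), $\ln(t^{3/2}V_t)$ is an affine function of $t$ for every type. Hence the difference of $V_t$ between two types changes sign at most once. ∎

**Definition 2.** The valuations are *$d$-dimensional linear* if $V(x,j)=x\cdot g_j+e_j$, with $x,g_j\in\mathbb R^d$ given.

This is the valuation class of [3]. It arises for data plans when a consumer will have one of several known usage profiles and privately knows their probabilities. Two profiles with a private unit value give $d=2$, as do three profiles with a common unit value. The plans may then differ in any number of features.

### 2.3 Contract Formulation

A consumer picks the item that maximizes $U_x=V(x,j)-\pi$, which is the IC constraint. He buys it if $U_x\ge o_x$, which is the individual rationality (IR) constraint. Ties go to the higher margin, and then follow a fixed priority.

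**Problem 1.** Find a contract of maximum total profit. We denote this profit by $\mathrm{OPT}$.

Deleting the items with negative margins never lowers the profit, so we take all margins to be nonnegative. Running times count arithmetic operations, comparisons and evaluations of $V$. The hardness results use rational input in the usual bit model.

The next two lemmas, proved in Appendix A, handle perturbations and prices.

**Lemma 1.** *Let $w,w'$ be surplus functions with $|w-w'|\le\beta$, and let $0<\delta\le1/2$. Suppose a contract earns $P$ under $w$. Lower each margin $r_j$ by an amount $d_j$ with $\delta r_j\le d_j\le(\delta+\delta^2)r_j+\beta$. The new contract earns at least $(1-2\delta)P-4\beta N/\delta$ under $w'$.*

**Lemma 2.** *(a) One can list $O\big(m\varepsilon^{-2}\log\frac{N}{\varepsilon N_{\min}}\big)$ items with nonnegative margins that contain a contract of profit at least $(1-\varepsilon)\mathrm{OPT}$.*

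*(b) If all surpluses are multiples of $\lambda>0$, then so are the margins of some optimal contract.*

It therefore suffices to solve the following problem.

**Problem 2.** A list of $M$ items is given. Let $p(x,A)$ be the profit from type $x$ when $A$ is its favorite offered item. This is $N_xr_A$ if the type buys, and zero otherwise. Choose a set $S$ of at most $K$ listed items to maximize
$$\Pi(S)=\sum_xp\big(x,\text{favorite of }x\text{ in }S\big).$$

In Problem 2 we may assume that no type is indifferent between two items. To arrange this, lower the prices by tiny amounts that reproduce the tie-breaking rule, and leave $p$ unchanged. We write $A\succ_xB$ for strict preference. An item *tempts $x$ against* a set $G$ if $x$ prefers it to every item of $G$.

## 3 Period Contracts: Feasibility and Optimality

In this section, we assume once-crossing marginals. We first find the structure that replaces the ordering of types. We then optimize over this structure.

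### 3.1 Feasibility

Sort the listed items by plan number, and place them clockwise on a circle. For two types $x,y$, the difference $D=U_x-U_y$ does not depend on prices. By Definition 1, no four items $A_1,A_2,A_3,A_4$ in circular order satisfy
$$\min\{D(A_1),D(A_3)\}>\max\{D(A_2),D(A_4)\}.\tag{2}$$

We view a contract $S$ as a convex polygon. For $A<B$ in $S$, define two sets of types:

- $I(A,B)$ contains the types tempted against $\{A,B\}$ by an item of $S$ between $A$ and $B$.
- $O(A,B)$ contains the types tempted against $\{A,B\}$ by an item of $S$ on the other side of the chord $AB$.

The chord is *separating* if these two sets are disjoint. Every side of the polygon is separating.

Two vertex sets $H,H'$ *cross* if four vertices in circular order belong alternately to $H\setminus H'$ and $H'\setminus H$. A set *splits* a diagonal if it contains neither endpoint and has a vertex on each side.

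**Lemma 3.** *If no two members of a family of vertex sets cross, then the polygon has a triangulation in which no member splits a diagonal.*

The proof is in Appendix B.

**Theorem 1 (Structure of a contract).** *Under once-crossing marginals, every contract with at least three items has a triangulation by separating chords.*

*Proof.* Consider the sets $\{A\in S:U_x(A)>c\}$ for all types $x$ and all real $c$. If two of them crossed, the four alternating items would satisfy (2). Thus Lemma 3 applies. A type $x\in I(A,B)\cap O(A,B)$ would split $AB$ through its set with $c=\max\{U_x(A),U_x(B)\}$. ∎

To use Theorem 1, we need a short description of the types served on each side of a chord. We obtain it by ordering the types separately around each item.

Fix an item $A$, and read the other listed items clockwise from $A$. Let $E_0$ be the first item such that exactly one of $x,y$ prefers $E_0$ to $A$. We write $x<_Ay$ if that type is $x$. This is a lexicographic order, and we break its ties by index. It does not depend on the contract.

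**Lemma 4.** *Suppose that $E$ precedes $E'$ clockwise from $A$. If $E\succ_xA\succ_xE'$ and $E'\succ_yA\succ_yE$, then $x<_Ay$.*

*Proof.* Otherwise $E_0$ strictly precedes $E$, and only $y$ prefers it to $A$. Then $D(E)>D(A)$, while $D(E_0)$ and $D(E')$ are less than $D(A)$. The items $A,E_0,E,E'$ satisfy (2), a contradiction. ∎

A *sector* of a pair $A<B$ is a set of the form
$$\{x:A\succ_xB,\ x\le_Aa\}\ \cup\ \{x:B\succ_xA,\ x\ge_Bb\},$$
where $a,b$ are types and either part may be omitted. Each pair has at most $(n+1)^2$ sectors.

**Definition 3.** For $A<C<B$, the sets of types $X,X_1,X_2$ are *compatible* if the following hold, where "first" means first among $A,B,C$.

- (C1) $X_1\cap X_2=\emptyset$.
- (C2) No type in $X_1$ ranks $B$ first, and no type in $X_2$ ranks $A$ first.
- (C3) $X$ contains $X_1$, $X_2$ and every type that ranks $C$ first.

For a separating chord $AB$ of $S$, let $X(A,B)$ be the smallest sector containing $I(A,B)$. Its threshold $a$ is the $<_A$-last member of $I(A,B)$ that prefers $A$ to $B$. Its threshold $b$ is the $<_B$-first member that prefers $B$ to $A$. A part is omitted when there is no such member.

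**Lemma 5.** *If $A<C<B$ belong to $S$ and all three chords are separating, then $X(A,B),X(A,C),X(C,B)$ are compatible.*

*Proof.* We first show that $X(A,B)\cap O(A,B)=\emptyset$ for every separating chord. Let $y\in O(A,B)$ prefer $A$ to $B$. The threshold type $a$ prefers some inner item of $S$ to $A$, but no outer one. The reverse holds for $y$. Lemma 4 gives $a<_Ay$, so $y\notin X(A,B)$. If $y$ prefers $B$ to $A$, the same lemma at $B$ gives $y<_Bb$.

Applying this fact to $AC$ and $CB$ proves (C2).

For (C3), a type that ranks $C$ first belongs to $I(A,B)$. Any other type $x\in X(A,C)$ ranks $A$ first, by (C2). Hence $x\le_Aa_1$, where $a_1\in I(A,C)$ prefers $A$ to $C$. Since $a_1\notin O(A,C)$, it also prefers $A$ to $B$. It therefore belongs to $I(A,B)$, and $x\le_Aa_1\le_Aa$. This gives $x\in X(A,B)$. The argument for $X(C,B)$ is symmetric.

For (C1), a type $x$ in both smaller sectors ranks $C$ first. Thus $b_1\le_Cx\le_Ca_2$, where $b_1\in I(A,C)$ prefers $C$ to $A$, and $a_2\in I(C,B)$ prefers $C$ to $B$. Type $a_2$ prefers to $C$ some $E\in S$ between $C$ and $B$. Type $b_1$ prefers to $C$ some $E'\in S$ between $A$ and $C$. Since both chords are separating, $C\succ_{a_2}E'$ and $C\succ_{b_1}E$. Lemma 4 gives $a_2<_Cb_1$, a contradiction. ∎

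### 3.2 Optimality

Let $T$ be a set of items between $A$ and $B$. We say that $T$ is *confined to $X$* if its items tempt only types in $X$ against $\{A,B\}$. Its *gain* is
$$\Gamma_{AB}(T)=\Pi(T\cup\{A,B\})-\Pi(\{A,B\}).$$

**Lemma 6.** *Let $X,X_1,X_2$ be compatible for $A<C<B$. Let $T_1$, between $A$ and $C$, be confined to $X_1$. Let $T_2$, between $C$ and $B$, be confined to $X_2$. Then $T=T_1\cup\{C\}\cup T_2$ is confined to $X$, and*
$$\Gamma_{AB}(T)=\Gamma_{AB}(\{C\})+\Gamma_{AC}(T_1)+\Gamma_{CB}(T_2).$$

*Proof.* Start from the contract $\{A,B,C\}$ and add $T_1\cup T_2$. A type outside $X_1\cup X_2$ keeps its favorite. A type in $X_1$ starts from its favorite in $\{A,C\}$, by (C2). It is not tempted by $T_2$, by (C1). Its contribution to the profit therefore changes by exactly its contribution to $\Gamma_{AC}(T_1)$. The same holds for $X_2$, and the identity follows.

If a type's final favorite is in $T$, then either it ranks $C$ first among $A,B,C$ or it belongs to $X_1\cup X_2$. By (C3), it belongs to $X$. ∎

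---

**Algorithm 1: Optimal contract from a list**

1. Process the pairs $A<B$ in increasing order of their distance in the list. For each sector $X$ of the pair and each $0\le k\le K-2$, let $F(A,B,X,k)$ be the maximum of zero and all values
$$\Gamma_{AB}(\{C\})+F(A,C,X_1,k_1)+F(C,B,X_2,k_2).$$
Here $A<C<B$, $k_1+k_2\le k-1$, and $X_1,X_2$ are sectors of $(A,C)$ and $(C,B)$ such that $X,X_1,X_2$ are compatible.
2. Maximize $\Pi(\{A,B\})+F(A,B,X,K-2)$ over $A,B,X$, and recover the items by backtracking.
3. Compare the result with all contracts of at most one item, and return the best.

---

**Theorem 2.** *Under once-crossing marginals, Algorithm 1 solves Problem 2 in $O(M^3n^7K^2)$ operations, and Problem 1 has an FPTAS. This includes the Gaussian model with a common cap and arbitrary private $(\alpha,\mu,\sigma,o_x)$.*

*Proof.* By Lemma 6 and induction, each $F(A,B,X,k)$ is the gain of a set of at most $k$ items confined to $X$. Hence the computed value is the profit of an actual contract.

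Conversely, let $S$ be an optimal contract with at least two items, and triangulate it by Theorem 1 if $|S|\ge3$. For each chord or side $AB$, the set $T$ of items of $S$ between $A$ and $B$ is confined to $X(A,B)$. Lemmas 5 and 6 give, by induction on $|T|$,
$$F(A,B,X(A,B),|T|)\ge\Gamma_{AB}(T).$$
Taking $A$ and $B$ to be the first and last items of $S$ proves optimality.

There are $O(M^2n^2K)$ states, each with $O(Mn^4K)$ transitions. Compatibility can be checked in $O(n)$ operations. Lemma 2(a) gives the FPTAS. ∎

The exact part of this proof allows any function $p$. It therefore also covers costs that depend on the consumer's type.

**Corollary 1 (Continuous types).** *Consider the Gaussian model with a common cap and zero reservation utilities. Let $(\alpha,\mu,\sigma)$ have any distribution on a fixed compact box, with the masses of grid cells available. Allow every period in a fixed interval $[1,t_{\max}]$, with a fixed Lipschitz cost. Then a contract with profit at least $\mathrm{OPT}-\varepsilon N$ can be found in time polynomial in $1/\varepsilon$.*

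*Proof.* Round the types and periods to a grid of mesh $\delta^2$, and allow margins that are multiples of $\delta^2$. The surpluses change by $O(\delta^2)$. Apply Theorem 2, and use Lemma 1 once in each direction. The loss is $O(\delta N)$. ∎

The approximation in Theorem 2 cannot be removed unless P = NP.

**Proposition 2.** *Problem 1 is NP-hard in the Gaussian model with a common cap, even with a common mean and zero reservation utilities.*

The proof is in Appendix C.

## 4 Two-Dimensional Contracts

### 4.1 Choosing Both Cap and Period

With two instruments, the plans no longer lie on a line. The interactions between neighboring plans can form a grid, and this changes the complexity of the problem.

**Theorem 3.** *There is a constant $c$ for which it is NP-hard to find a contract with profit at least $(1-n^{-c})\mathrm{OPT}$ in each of the following settings, even with zero reservation utilities:*

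*(a) two-dimensional linear valuations;*

*(b) the Gaussian model with $\alpha=1$, private $(\mu,\sigma)$, and plans that differ in cap and period.*

*Neither setting has an FPTAS unless P = NP.*

The proof is in Appendix D. Heavy types force the SP to offer one of two nearly identical plans at each point of a grid. Light types then reward prescribed patterns of these binary choices.

A fixed additive accuracy remains attainable.

**Proposition 3.** *In setting (b), suppose that $\mu,\sigma\le B$ for all types. Then a contract with profit at least $\mathrm{OPT}-\varepsilon BN$ can be found in $O(n)+(m+1)^{O(\varepsilon^{-4})}$ operations.*

*Proof.* By (1), rounding the types to a grid of mesh $\delta^2B$ changes the surpluses by $O(\delta^2B)$. It leaves $O(\delta^{-4})$ types. Try every assignment of these types to at most $K$ plans or to no purchase. For each assignment, the IC and IR constraints are difference constraints on the prices, so the best prices are given by shortest paths. Two applications of Lemma 1 bound the loss by $O(\delta BN)$. ∎

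### 4.2 An Approximation Scheme for Linear Valuations

For linear valuations we obtain a multiplicative guarantee, with no bound on the ranges of values or masses.

**Theorem 4.** *For two-dimensional linear valuations with arbitrary costs and reservation utilities, Problem 2 can be approximated within a factor $1-\varepsilon$ in*
$$n^{O(1)}M^{O\left(\varepsilon^{-2}h^3\log^2(2h/\varepsilon)\right)}$$
*operations, where $h=\lfloor\log_{3/2}K\rfloor+1$. Consequently, Problem 1 has a quasi-polynomial-time approximation scheme.*

We use two published results.

- *Nets* [21]. For a finite weighted set in $\mathbb R^3$ and $r\ge2$, some subset of size $O(r\log r)$ meets every open halfspace that holds more than a $1/r$ fraction of the weight.
- *Separators* [22]. The vertices of a vertex-weighted planar graph of order $v$ can be partitioned into $V_0,V_1,V_2$ as follows. We have $|V_0|\le\sqrt{8v}$, no edge joins $V_1$ to $V_2$, and each of $V_1,V_2$ has at most $2/3$ of the weight.

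Each item $E$ defines an affine utility function $U_E$ on the plane. Fix a triangle containing all types. A nonempty set $R$ of items divides this triangle into convex cells on which $U_R=\max_{E\in R}U_E$ is affine. Triangulate these cells by a fixed rule, without new vertices. The resulting planar triangulation $\mathcal T(R)$ has $O(|R|)$ vertices and triangles. Assign each type to one triangle containing it.

We say that $E$ *covers* a vertex $v$ if $U_E(v)>U_R(v)$.

**Lemma 7.** *If $E$ tempts a type against $R$, then it covers a vertex of that type's triangle. The vertices covered by $E$ induce a connected subgraph of $\mathcal T(R)$, if there are any.*

*Proof.* The function $U_E-U_R$ is affine on each triangle. If it is positive at a point of a face, it is positive at a vertex of that face. This proves the first statement.

The function is also concave, so it is positive along the segment joining two covered vertices. The segment passes through a sequence of triangles. Consecutive triangles share a face that meets the segment, and hence share a covered vertex. Since the vertices of a triangle are pairwise adjacent, we obtain a path of covered vertices. ∎

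A subproblem consists of a set $G$ of items already offered and a set $X$ of types. An item is *eligible* for $(G,X)$ if it tempts only types in $X$ against $G$. Let $\Pi_X$ denote the profit from the types in $X$.

Set $\delta=\varepsilon/h$. Choose $r=O(\delta^{-2}\log(2/\delta))$ with a sufficiently large constant. Let $\rho=O(r\log r)$ be the corresponding bound on the size of a net.

---

**Algorithm 2: Solve$(G,X,k,\ell)$**

1. If $\ell=0$, return the empty set.
2. Enumerate all nonempty sets $R$ of at most $\rho$ eligible items, all sets of triangles of $\mathcal T(R)$, and all $k_1,k_2\ge0$ with $k_1+k_2+|R|\le k$.
3. For each choice, let $X_1$ be the types of $X$ assigned to the chosen triangles, and let $X_2=X\setminus X_1$. Form the candidate
$$R\ \cup\ \mathrm{Solve}(G\cup R,X_1,k_1,\ell-1)\ \cup\ \mathrm{Solve}(G\cup R,X_2,k_2,\ell-1).$$
4. Among these candidates and the empty set, return the set $T$ with the largest $\Pi_X(G\cup T)$.

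---

*Proof of Theorem 4.* Suppose that $R$ is eligible for $(G,X)$, and that $T_i$ is eligible for $(G\cup R,X_i)$ for $i=1,2$. At a type outside $X$, neither $R$ nor $T_i$ changes the favorite in $G$. Thus $R\cup T_1\cup T_2$ is eligible for $(G,X)$. Also, $T_1$ does not affect $X_2$, and $T_2$ does not affect $X_1$. Hence
$$\Pi_X(G\cup R\cup T_1\cup T_2)=\sum_{i=1}^2\Pi_{X_i}(G\cup R\cup T_i).\tag{3}$$
In particular, the algorithm always returns at most $k$ eligible items.

We prove the following claim by induction on $\ell$. If $S$ is eligible, $|S|\le k$ and $|S|<(3/2)^\ell$, then the output $T$ satisfies
$$\Pi_X(G\cup T)\ge(1-\delta)^\ell\,\Pi_X(G\cup S).\tag{4}$$
This is immediate for empty $S$, which includes the case $\ell=0$.

For nonempty $S$, give each item $E\in S$ a weight $\omega_E$, equal to the profit from the types whose favorite in $G\cup S$ is $E$. We may take $S$ to be disjoint from $G$. By eligibility, $\omega(S)\le\Pi_X(G\cup S)$.

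Represent each item by the three coefficients of $U_E$, and take a nonempty net $R\subseteq S$ for these weights. The items that cover a given vertex of $\mathcal T(R)$ lie in an open halfspace missing $R$. Their total weight is therefore at most $\omega(S)/r$.

Next, let each item of $S$ that covers some vertex place one token on a vertex it covers. Apply the separator theorem with the token counts as vertex weights. Delete from $S$ every item that covers a vertex of $V_0$. The deleted weight is at most
$$|V_0|\,\omega(S)/r=O\big(\sqrt{r\log r}/r\big)\,\omega(S)\le\delta\,\omega(S).$$
Delete also the items outside $R$ that cover no vertex, since they are nobody's favorite. Every type whose favorite remains keeps it, and all profits are nonnegative. Thus the deletions lose at most $\delta\,\Pi_X(G\cup S)$.

By Lemma 7, each remaining item outside $R$ covers vertices only in $V_1$ or only in $V_2$. Call these two classes $S_1$ and $S_2$. The token counts give $|S_i|\le\frac23|S|$.

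Choose the triangles that have a vertex in $V_1$. None of them has a vertex in $V_2$. By Lemma 7 and the eligibility of $S$, each $S_i$ is eligible for $(G\cup R,X_i)$. The algorithm tries this choice with $k_i=|S_i|$. The induction hypothesis and (3) now give (4).

Finally, call Solve$(\emptyset,\text{all types},K,h)$. Every item is eligible, $K<(3/2)^h$, and $(1-\delta)^h\ge1-\varepsilon$. Each call makes $M^{O(\rho)}$ recursive calls, and the depth is $h$. This gives the stated running time. Lemma 2(a) extends the result to Problem 1. ∎

### 4.3 Three Private Parameters

The planarity used above is essential.

**Proposition 4.** *Problem 1 is APX-hard for three-dimensional linear valuations with type-dependent reservation utilities, even when $K=m$.*

*Proof.* We place the vertex-cover instance of [10] on the moment curve. Take a cubic graph with vertices $1,\dots,m$ and edge set $\mathcal E$. Let $g_j=(j,j^2,j^3)$, $e_j=0$ and $C_j=3j^4$. For any $a,b,v$, a suitable type and reservation utility give the surplus
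$$w(x,j)=v-3(j-a)^2(j-b)^2 .$$
Create a unit-mass type with $v=1$ for each edge $ab$. Create a unit-mass type with $v=2$ and $b=a$ for each vertex $a$. These types have negative surplus at all plans other than $a$ and $b$.

Round every margin up to $1$ or $2$, and offer the remaining plans at margin $2$, including those with larger margins. This does not lower the profit. If $J$ is the set of plans with margin $1$, the profit is
$$2m+|\mathcal E|-|J|-(\text{number of edges not covered by }J).$$
Adding an endpoint of an uncovered edge to $J$ never lowers this value. Hence $\mathrm{OPT}=2m+|\mathcal E|-\tau$, where $\tau$ is the minimum size of a vertex cover. Moreover, a contract within $\Delta$ of the optimum yields a cover of size at most $\tau+\Delta$. Since $\tau\ge m/2$ and $|\mathcal E|=3m/2$, we have $\mathrm{OPT}\le6\tau$. Vertex cover in cubic graphs is APX-hard [23], which proves the claim. ∎

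## 5 Conclusion

In this paper, we studied data contracts for consumers with several private parameters. With a common cap, a triangulation of the contract replaces the ordering of types and yields an FPTAS. Letting the SP choose the cap as well rules out an FPTAS unless P = NP. For linear valuations with arbitrary reservation utilities, two private parameters admit a quasi-polynomial-time approximation scheme, whereas three make the problem APX-hard.

We have not optimized the running times. Two questions remain open: whether the scheme in Theorem 4 can be made polynomial, and whether the Gaussian cap-period model admits a multiplicative approximation scheme.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Treat no purchase as an item with zero surplus, margin and discount. Suppose a type chooses $j$ before the change and $j'$ after it. Adding the two preference inequalities gives $d_{j'}\ge d_j-2\beta$. Therefore
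$$(\delta+\delta^2)r_{j'}\ge\delta r_j-3\beta .$$
The new margin earned from this type is at least
$$(1-\delta-\delta^2)r_{j'}-\beta\ge(1-2\delta)r_j-4\beta/\delta .$$
Summing over the types proves the lemma. ∎

*Lemma 2.* (a) Let $P_0=\max_{x,j}N_xw(x,j)$. If $P_0\le0$, the empty contract is optimal. Otherwise $P_0\le\mathrm{OPT}$, as a single item shows. Put $\delta=\varepsilon/6$ and $\beta=\delta^2P_0/N$. List each plan with margin zero, and with all margins $\beta(1+\delta^2)^k$, $k\ge0$, up to $\max w$. Since $P_0\ge N_{\min}\max w$, the list has the stated size.

Drop the unsold items from an optimal contract. Replace each remaining margin $r_j$ by the largest listed margin not exceeding $(1-\delta)r_j$. Lemma 1 bounds the loss by $2\delta\,\mathrm{OPT}+4\delta P_0\le\varepsilon\,\mathrm{OPT}$.

(b) Fix the consumers' choices. The IC and IR constraints bound margins, and differences of margins, by multiples of $\lambda$. Rounding every margin up to a multiple of $\lambda$ preserves these bounds. ∎

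## Appendix B: Proof of Lemma 3

We use induction on the number of vertices. A triangle needs no diagonal. For a larger polygon, we first find one unsplit diagonal.

Delete a vertex $z$, restrict the family, and triangulate the remaining polygon by induction. Choose a vertex $c$ that is incident to no diagonal of this triangulation and was not adjacent to $z$. If a triangle remains, take its third vertex. Otherwise the triangulation has two nonadjacent ear tips, and they cannot both be neighbors of $z$.

Let $a,b$ be the neighbors of $c$. If no set splits $ab$ in the original polygon, we have our diagonal. Otherwise some set $H$ splits $ab$ but does not split it after $z$ is deleted. This forces $H=\{c,z\}$. Any set splitting $cz$ would cross $H$, so $cz$ is an unsplit diagonal.

Now cut the polygon along an unsplit diagonal $uv$, and triangulate both parts by induction. Suppose a set splits a diagonal of one part in the original polygon, but not within that part. It then has vertices on both sides of $uv$, so it contains $u$ or $v$. That vertex already makes it split the diagonal within the part, a contradiction. ∎

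## Appendix C: Proof of Proposition 2

Take a Subset Sum instance with positive integers $a_1,\dots,a_k$ and target $0\le B\le\sum_ia_i$. Put
$$A=1+\sum_ia_i,\qquad T=B+Ak(k+1)/2 .$$
The plans have qualities $iA$ and $iA+a_i$ for $1\le i\le k$, together with $(k+1)A$. There is no limit on the contract size.

Let $c(g)$ be the convex piecewise linear function with $c(0)=0$ and the following slopes: $1$ on $[0,A]$, $2i$ on $[iA,iA+a_i]$, and $2i+1$ on $[iA+a_i,(i+1)A]$. Type $i\in\{1,\dots,k+1\}$ has $\theta_i=k+1+i$ and surplus
$$w(i,g)=\theta_ig-c(g)-T\,\mathbf 1\{i=k+1\}.$$
The last type has mass $2$, and the others have mass $1$.

In any contract, let $u_i$ be the utility of type $i$, and let $g_i$ be its quality, with $g_i=0$ for no purchase. Write $Z=\sum_{i\le k}g_i$. IC and IR give $u_i\ge\sum_{l<i}g_l$ for $i\le k$, and $u_{k+1}\ge(Z-T)^+$. Since $2(Z-T)^+=Z-T+|Z-T|$, the profit is at most
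$$\sum_{i\le k}\big(2ig_i-c(g_i)\big)+T-|Z-T|+2w\big(k+1,(k+1)A\big).$$
Here we used that $(k+1)A$ maximizes the last type's surplus. This surplus is at least $(k+1)^2A-T>0$.

The $i$th summand is maximized exactly at $iA$ and $iA+a_i$. Let $P^*$ be the sum of these maxima, $T$ and the last term. If no subset sums to $B$, integrality bounds the profit by $P^*-1$. If a subset does, choose the corresponding $g_i$, so that $Z=T$. Give the last type quality $(k+1)A$, and set $u_i=\sum_{l<i}g_l$ for $i\le k$ and $u_{k+1}=0$. The qualities increase and the adjacent downward constraints bind, so IC and IR hold. The profit is $P^*$.

To realize this instance, take $\mu=q=1$, so that $V=\alpha(1-\sigma/\sqrt{2\pi t})$. With $G=(k+1)A+1$, set
$$t_g=\Big(\frac G{G-g}\Big)^2,\quad C_g=T+c(g),\quad \alpha_i=T+\theta_iG-T\,\mathbf 1\{i=k+1\},\quad \sigma_i=\frac{\sqrt{2\pi}\,\theta_iG}{\alpha_i}.$$
Then $V-C=w$. By Lemma 1, rounding $\sigma_i$ to polynomially many digits preserves the gap. ∎

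## Appendix D: Proof of Theorem 3

### D.1 The grid problem

We reduce from maximizing
$$Q(s)=\sum_vh_vs_v+\sum_{uv}J_{uv}s_us_v,\qquad s_v\in\{-1,1\},$$
where the second sum runs over the edges of a rectangular grid and the coefficients are polynomially bounded integers.

This problem is NP-hard by the following standard argument; compare [24]. Independent set is NP-hard in planar graphs of maximum degree three [25]. Such a graph can be drawn along the edges of a grid of polynomial size, in polynomial time [26]. Use the objective $\sum_v(1+s_v)-\sum_{uv}(1+s_u)(1+s_v)$. Copy a spin along each drawn edge by large positive couplings.

Index the grid by $(i,b)$, with $2\le i\le L$ and $1\le b\le L$.

### D.2 Plans and heavy types

Put $\eta=1/(100L^2)$ and $K=L^2$. The plans are the triples $(i,b,s)$ with $1\le i,b\le L$ and $s=\pm1$. Let $\chi_b$ be $1/2$ for odd $b$ and $0$ for even $b$. A type $(\theta,y)$ has surplus
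$$w=i\big[\theta-(y-b)^2+\eta s(y-b)\big]-i^2-\chi_b .\tag{5}$$
This equals $x\cdot g-\tilde c$, where
$$x=(\theta-y^2,\ y),\qquad g=\big(i,\ i(2b+\eta s)\big),\qquad \tilde c=i(b^2+\eta sb)+i^2+\chi_b .$$
The valuations are therefore two-dimensional linear.

The *heavy* types are $(L+i,b)$ for $1\le i,b\le L$, each with mass $W$. Fix $b$. Let $u_i$ be the utility of $(L+i,b)$, and let $\gamma_i$ be the first index of its plan, with $\gamma_i=0$ for no purchase. IC and IR give $u_1\ge0$ and $u_{i+1}\ge u_i+\gamma_i$. The profit from this row, divided by $W$, is at most the sum over $i$ of the chosen surplus minus $(L-i)\gamma_i$.

For a plan $(\gamma,b',s)$, with $d=b-b'$, the $i$th term is
$$i^2-(i-\gamma)^2-\gamma(d^2-\eta sd)-\chi_{b'} .$$
For no purchase it is zero. Its maximum is $i^2-\chi_b>0$, attained only by $(i,b,1)$ and $(i,b,-1)$. Thus the bound is attained only if every heavy type buys one of its own two plans and has $u_i=i(i-1)/2$. The margin of that plan must be
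$$r(i,b)=iL-i(i-1)/2-\chi_b .$$
Since $K=L^2$, a contract that attains the bound in every row contains exactly one plan $(i,b,s_{i,b})$ for each $(i,b)$, and no others. We call such a contract *regular*.

In a regular contract, type $(\theta,y)$ obtains from $(i,b,s)$ the utility
$$f\big(i,\ \theta-L-(y-b)^2\big)+\eta is(y-b),\qquad f(i,e)=ie-\frac{i(i+1)}2 .\tag{6}$$
Note that $f(i,e)-f(i-1,e)=e-i$, and that $i=0$ represents no purchase. Formula (6) shows that every heavy type weakly prefers its own item. Hence every choice of the signs $s_{i,b}$ attains the bound.

### D.3 Light types

We add *light* types of two kinds. For each of them, the second term of (6) is at most $0.01$ in absolute value. By (6), all options other than the two items named below are worse than both by at least $1/3$.

*Between $(i,b)$ and $(i-1,b)$.* Call their signs $s$ and $s'$. Take $y=b+\tau/4$ and $\theta=L+i+1/16+\xi$, where $\tau=\pm1$. The utility of the first item minus that of the second is
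$$\xi+\frac{\eta\tau}4\big(is-(i-1)s'\big).$$
The first item has the higher margin, by $L-i+1$. The indicator that it is chosen is as follows.

| Parameters | Indicator |
|---|---|
| $\xi=0$ | $(1+\tau s)/2$ |
| $\tau=1,\ \xi=\eta/2$ | $1-(1-s)(1+s')/4$ |
| $\tau=1,\ \xi=-\eta/2$ | $(1+s)(1-s')/4$ |

*Between $(i,b)$ and $(i,b+1)$.* Again call the signs $s$ and $s'$. Take $y=b+1/2+\xi$ and $\theta=L+i+3/4$. The utility of the second item minus that of the first is
$$i\big[2\xi-\eta(s+s')/2+\eta\xi(s'-s)\big].$$
For $\xi=\eta/4$, the second item is chosen with indicator $1-(1+s)(1+s')/4$. For $\xi=-\eta/4$, the indicator is $(1-s)(1-s')/4$. The two margins differ by $1/2$.

Every grid edge thus has light types whose profits contain $ss'$ with either sign. Every grid vertex has light types whose profits are affine in its spin, with either sign. We first choose masses to match all $J_{uv}$, and then use the vertex types to match all $h_v$. With polynomially bounded rational masses, the light profit of a regular contract is then a known constant plus $Q(s)$.

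All surpluses are multiples of $\lambda=\eta^2/16$. By Lemma 2(b), some optimal contract has margins that are multiples of $\lambda$. If it is not regular, it loses at least $W\lambda$ on the heavy types. Choose $W$, still polynomially bounded, so that $W\lambda$ exceeds the total light mass times the largest surplus. This optimal contract must then be regular, and
$$\mathrm{OPT}=\text{known constant}+\max_sQ(s).$$
The maximum is an integer, $\mathrm{OPT}$ is polynomially bounded in $L$, and $n\ge L^2$. This proves (a).

### D.4 Gaussian valuations

Put $\kappa=1/(2L)$. For each plan, with vector $g=(g_1,g_2)$, define $z$, $t$ and $q$ by
$$\Phi(z)=\kappa g_1,\qquad \sqrt t=\frac{4L\,\phi(z)}{\kappa g_2},\qquad q=\mu_0+\frac z{\sqrt t}.$$
Here $z\le0$, so $\phi(z)\ge0.79\,\Phi(z)$. Since $g_2\le(2L+1)g_1$, we have $t\ge1$. Both $|z|$ and $t$ are polynomially bounded. A polynomially large $\mu_0$ makes all caps, and the costs below, positive.

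For a small $\zeta>0$, map each type $x$ to
$$(\mu,\sigma)=(\mu_0+\zeta x_1,\ 1-4L\zeta x_2).$$
Let $V^0_j$ be the valuation of plan $j$ at $(\mu_0,1)$, and set $C_j=V_j^0+\zeta\kappa\tilde c_j$. By (1), the second derivatives of $V$ in $(\mu,\sigma)$ are $O(\sqrt t)$ for $1/2\le\sigma\le2$. Taylor's theorem and (1) give
$$\frac{V(x,j)-C_j}{\zeta\kappa}=x\cdot g_j-\tilde c_j+O\big(\zeta L^{O(1)}\big).$$

Choose $\zeta$ to be a sufficiently small inverse polynomial, and round all data to rationals with a sufficiently small inverse-polynomial error. Apply Lemma 1 in both directions. For a large enough constant $c$, it converts any $(1-n^{-c})$-optimal Gaussian contract into a contract for (5) whose profit is within less than $1$ of the optimum. That profit determines $\max_sQ(s)$, which proves (b). ∎

## References

[1] Y. Wei, J. Yu, T. M. Lok, and L. Gao, "A novel mobile data contract design with time flexibility," arXiv:1806.07308, 2018.

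[2] Z. Wang, L. Gao, and J. Huang, "Multi-cap optimization for wireless data plans with time flexibility," arXiv:1905.05922, 2019.

[3] J.-C. Rochet and P. Choné, "Ironing, sweeping, and multidimensional screening," *Econometrica*, vol. 66, 1998.

[4] A. Figalli, Y.-H. Kim, and R. J. McCann, "When is multidimensional screening a convex program?" *J. Economic Theory*, vol. 146, 2011.

[5] R. Wilson, *Nonlinear Pricing*. Oxford University Press, 1993.

[6] O. Abdul Halim and B. Pass, "Multi-to one-dimensional screening and semi-discrete optimal transport," arXiv:2506.21740, 2025.

[7] H. Chade, V. Marone, A. Starc, and J. Swinkels, "Multidimensional screening for quality with an application to health insurance," Cowles Foundation Discussion Paper 2541, 2026.

[8] A. Araujo and H. Moreira, "Adverse selection problems without the Spence–Mirrlees condition," *J. Economic Theory*, vol. 145, 2010.

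[9] C. Kwak and J. Lee, "Bundling under double-crossing preferences," working paper, 2026.

[10] V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon, and F. McSherry, "On profit-maximizing envy-free pricing," in *Proc. SODA*, 2005.

[11] P. Briest, "Uniform budgets and the envy-free pricing problem," in *Proc. ICALP*, 2008.

[12] S. Chawla, R. Rezvan, Y. Teng, and C. Tzamos, "Pricing ordered items," in *Proc. STOC*, 2022.

[13] P. Chalermsook, K. Elbassioni, D. Nanongkai, and H. Sun, "Geometric pricing: How low dimensionality helps in approximability," arXiv preprint, 2012.

[14] A. Constantinescu and R. Wattenhofer, "Voting in two-crossing elections," arXiv:2205.00474, 2022.

[15] M.-F. Balcan, A. Blum, J. Hartline, and Y. Mansour, "Mechanism design via machine learning," in *Proc. FOCS*, 2005.

[16] E. Ackerman, B. Keszegh, and D. Pálvölgyi, "Coloring hypergraphs defined by stabbed pseudo-disks and ABAB-free hypergraphs," *SIAM J. Discrete Mathematics*, vol. 34, 2020.

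[17] R. Raman and K. Singh, "On hypergraph supports," arXiv preprint, 2023.

[18] B. Keszegh and D. Pálvölgyi, "An abstract approach to polychromatic coloring: Shallow hitting sets in ABA-free hypergraphs and pseudohalfplanes," *J. Computational Geometry*, vol. 10, 2019.

[19] A. Adamaszek and A. Wiese, "Approximation schemes for maximum weight independent set of rectangles," in *Proc. FOCS*, 2013.

[20] N. Mustafa, R. Raman, and S. Ray, "Quasi-polynomial time approximation scheme for weighted geometric set cover on pseudodisks and halfspaces," *SIAM J. Computing*, vol. 44, 2015.

[21] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, 1987.

[22] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Applied Mathematics*, vol. 36, 1979.

[23] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoretical Computer Science*, vol. 237, 2000.

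[24] F. Barahona, "On the computational complexity of Ising spin glass models," *J. Physics A*, vol. 15, 1982.

[25] M. R. Garey and D. S. Johnson, "The rectilinear Steiner tree problem is NP-complete," *SIAM J. Applied Mathematics*, vol. 32, 1977.

[26] L. G. Valiant, "Universality considerations in VLSI circuits," *IEEE Trans. Computers*, vol. C-30, 1981.
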